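# The Base-Matroid and Two NEXP-Complete Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Among all the matroids that share a given base-matroid, the largest optimal value of a linear objective can be found in polynomial time. We prove that deciding whether the *least* optimal value is at most a given bound is NEXP-complete, already for 0-1 weights. We then consider $k$ weightings, each with a set reported as an optimal base, and ask whether one matroid explains all the reports. This problem is polynomial for $k\le 2$ and NEXP-complete for every fixed $k\ge 4$; the case $k=3$ is left open. In both problems the unknown matroid is arbitrary, and need not be representable. As a consequence, it is NEXP-complete to decide whether two base-matroids come from one matroid, and whether eight price-bundle pairs (with repeated prices allowed) are consistent with a gross substitutes valuation.

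**Key words:** Matroids, Inverse Optimization, Minimum Rank, Computational Complexity

## 1 Introduction

We study inverse optimization problems in which the unknown is the matroid itself. Our terminology follows [7, 14].

Dell'Amico, Maffioli and Malucelli [7] associate with a matroid $M$ and a base $B$ the *base-matroid* $M_B$. They show that the least total change of the weights which makes $B$ optimal in $M$ equals the optimum of $M_B$ minus the weight of $B$. The base-matroid depends only on the fundamental circuits of $B$: it is a fundamental transversal matroid in the sense of [4]. It is then natural to ask what these circuits reveal about the direct problem. Over all the matroids having them, the largest optimum is that of $M_B$, which is computed in [7]. The least optimum tells how much improvement over $B$ the circuits *guarantee*.

Our main result, stated in Section 2 and proved in Sections 3–5, is that the decision problem for the least optimum is complete for nondeterministic exponential time. Hence, with no complexity assumption, it belongs neither to NP nor to coNP. In Section 6 the data are optimal bases observed under different weightings. Two observations can be tested by bipartite matching, whereas four give an NEXP-complete problem.

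Work on inverse combinatorial optimization usually takes the feasible sets as known (see [1, 2, 7]). The questions closest to ours come from other areas. With weight 0 on $B$ and 1 elsewhere, and with matroids representable over a given field, the least optimum is the minimum rank of a zero-nonzero pattern [11]. Over a fixed finite field that problem is in NP. Ours is its analogue for the linking systems of Schrijver [16]. Deaett [6] studies a weaker matroid relaxation, in which the zero sets of the rows are only required to be closed. Our starting point, Theorem 3.1, is of that type, and is an integer relative of the submodular extension problem of [3, 18]. The main task is to carry its many constraints on the fundamental circuits of *one* base, or on *four* observations. Finally, a revealed preference test for gross substitutes between two divisible goods is given in [5]; Section 6.3 treats many indivisible goods.

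## 2 The least optimum

Let $M$ be a matroid on $E$ with rank function $r$ and closure $\sigma$, and let $B$ be a base. For $e\notin B$, let $\gamma(e)+e$ be the fundamental circuit of $e$. Thus $b\in\gamma(e)$ if and only if $e\notin\sigma(B-b)$.

By [7, Theorem 3.1], a set is independent in $M_B$ exactly when it maps injectively into $B$, with the elements of $B$ fixed and every other $e$ sent into $\gamma(e)$. Hence giving $B$ and $M_B$ is the same as giving $B$ and $\gamma$. We call a matroid *compatible* with $(B,\gamma)$ if it has $B$ as a base, with these fundamental circuits. The base-matroid is compatible, and it contains the independent sets of every compatible matroid.

**Definition 2.1** *The* least optimum problem *is the following: given $E$, $B$, $\gamma$, non-negative integer weights $c$ and an integer $\tau$, decide whether some compatible matroid has optimal value at most $\tau$.*

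For instance, let $|B|=|E\setminus B|=n$, let $\gamma(e)=B$ for all $e\notin B$, and let $c$ be the indicator of $E\setminus B$. The optimum of $M_B$ is $n$. The least optimum is 1, since the elements outside $B$ may all be parallel.

**Theorem 2.1** *The least optimum problem is NEXP-complete, even when $c$ is the indicator of $E\setminus B$, so that the question is whether $r(E\setminus B)\le\tau$ is possible.*

All our matroid problems are in NEXP, since one can guess and check the whole rank function. No NEXP-complete problem is in NP, by the nondeterministic time hierarchy [17]. None is in coNP either: otherwise NEXP would equal EXP, would be closed under complement, and would again lie in NP.

The hardness proof is postponed to Section 5. We first collect the tools.

### 2.1 General properties

A *polymatroid* is an integer valued, non-decreasing, submodular set function $f$ with $f(\emptyset)=0$. It is a matroid rank function if all singletons have value at most 1. We write $f(X|Y)=f(X\cup Y)-f(Y)$, and say that $Y$ *spans* $X$ if $f(X|Y)=0$. We write $f\succeq g$, and call $g$ a *quotient* of $f$, if $f-g$ is non-decreasing. The following standard facts are used freely.

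- If $K\subseteq L$, then $f(\cdot|K)\succeq f(\cdot|L)$.
- If $f\succeq g$, every spanning relation of $f$ holds in $g$. If moreover $f(A)=g(A)$, then $f$ and $g$ agree on all subsets of $A$.
- If $r(A)+r(E\setminus A)=r(E)$, the matroid is the direct sum of its restrictions to $A$ and $E\setminus A$.

**Property 2.1** *Let $f$ be an integer function on the subsets of a disjoint union $Q\cup N$, with $f(\emptyset)=0$. Put $f_K(X)=f(K\cup X)$ for $K\subseteq Q$, $X\subseteq N$. Then $f$ is a polymatroid if, for all $K$ and all distinct $q,q'\in Q\setminus K$:*

(i) *$f_K$ is submodular;*

(ii) *$f_{K+q}-f_K$ is non-increasing;*

(iii) *$f_{K+q}+f_{K+q'}\ge f_K+f_{K+q+q'}$;*

(iv) *removing one element from $Q\cup N$ does not increase $f$.*

**Proof.** Conditions (i)–(iii) are the inequalities $f(x|Y)\ge f(x|Y+y)$, sorted by the location of $x$ and $y$. By (iv) the smallest increments are non-negative. □

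The next property is the classical *expansion* of a polymatroid into a matroid [10].

**Property 2.2** *Let $f$ be a polymatroid on $\Omega$. Replace each $x$ by a block $\hat x$ of at least $f(x)$ elements, and put $\hat A=\bigcup_{x\in A}\hat x$. There is a matroid on $\hat\Omega$ such that, for all $T\subseteq\Omega$ and $Y\subseteq\hat\Omega$,*
$$r(\hat T\cup Y)=\min_{A\supseteq T}\{f(A)+|Y\setminus\hat A|\}.$$
*In particular $r(\hat T)=f(T)$, and any $l$ elements of $\hat x$ raise this rank by $\min\{l,f(x|T)\}$.*

We need two ways of adding elements. The first is a form of the familiar extension into the guts of a separation (see [9]). The second is a convolution of the kind used for principal extensions (see [12]).

**Property 2.3** *Let $f$ be a polymatroid on a disjoint union $\Omega=W\cup W'$. It extends to a new element $a$ by $f(X+a)=f(X\cup W)+f(X\cup W')-f(\Omega)$.*

**Proof.** The right-hand side is submodular and non-decreasing, and equals $f(\Omega)$ at $X=\Omega$. Its increment at $x\in W'$ is $f(x|X\cup W)\le f(x|X)$, and symmetrically for $x\in W$. Apply Property 2.1. □

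A new element $x$ is *free on* $A$ if $f(X+x)=\min\{f(X)+1,f(X\cup A)\}$ for every set $X$ of old elements. Thus $X$ spans $x$ exactly when it spans $A$. Three sets form a *triangle* if each is spanned by the union of the other two.

**Property 2.4** *If $A_1,A_2,A_3$ form a triangle in a polymatroid $f$, then $f$ extends to three new elements $x_1,x_2,x_3$ which form a triangle, with $x_i$ free on $A_i$.*

**Proof.** For $Y\subseteq\{x_1,x_2,x_3\}$ let $u(Y)=\min\{|Y|,2\}$. Let $L$ range over the five closed sets of this three-point line, and put $A_L=\bigcup_{x_i\in L}A_i$. Define
$$f(X\cup Y)=\min_L\{f(X\cup A_L)+u(Y\cup L)-u(L)\}.$$
This function is non-decreasing and has the required values for $|Y|\le1$. For fixed $X$ it is the same for all $Y$ with $|Y|\ge2$.

Given minimizers $L,L'$ for two sets, use $L\cap L'$ for their intersection and the closure $L''$ of $L\cup L'$ for their union. The set $A_L\cup A_{L'}$ spans $A_{L''}$, and $u(L)+u(L')=u(L\cap L')+u(L'')$. Submodularity then follows from that of the old $f$ and of $u$. □

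## 3 Matroids with prescribed flags

A *dependency quantified Boolean formula* has universal variables $x_i$, $i\in N=\{1,\dots,\ell\}$, existential variables $y_j$, sets $D_j\subseteq N$, and a list of clauses. Identify an assignment of the $x_i$ with a set $X\subseteq N$. The formula is *true* if there are 0-1 functions $y_j(X)$, depending only on $X\cap D_j$, which satisfy all clauses for all $X$. Deciding truth is NEXP-complete [15].

**Definition 3.1** *A* flag *of length $n$ on $E$ is a chain $\emptyset=T_0\subset T_1\subset\dots\subset T_n=E$ of distinct sets.*

**Theorem 3.1** *From a formula one can compute, in polynomial time, a set $E$ and flags of a common length $n$, with $1\le n<|E|$, such that:*

(a) *if the formula is true, some matroid of rank $n$ has all members of all the flags closed;*

(b) *if some matroid has $r(T_i)=i$ along every flag, the formula is true.*

Note that a matroid as in (a) has $r(T_i)=i$ along every flag.

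### 3.1 A system of inequalities

Add four new universal variables, numbered $1,\dots,4$. Put them in every $D_j$, and add the literals $\bar x_1,x_2,\bar x_3,x_4$ to every clause. Truth is unchanged, and a true formula now has a solution which vanishes unless $X\cap\{1,2,3,4\}=\{1,3\}$. Such a solution vanishes on all *intervals* of the cyclic order of $N$, including $\emptyset$ and $N$. Fix one if the formula is true, and take $y_j=0$ otherwise.

We use *symbols*, each with an *intended* polymatroid on $N$. The first symbols are $0$, $x_i$, $q_j$ and $p_j$, where
$$q_j(X)=t(2\ell+1-t)\ \text{ with } t=|X\cap D_j|,\qquad p_j=q_j+y_j.$$
On $D_j$ the increments of $q_j$ are at least 2 and its second differences are $-2$, so $p_j$ is a polymatroid. (Absorbing a perturbation in a strictly concave function is a standard device; compare [3, 18].)

Write $0\le y_j\le1$ and the clauses as linear inequalities, and substitute $p_j-q_j$ for $y_j$. Each inequality says that a sum of symbols plus a constant $s$ is at least another sum of symbols. Here $s\ge0$, since every clause has a negative literal. Introduce symbols for the partial sums, each defined by two opposite inequalities. All inequalities then have the form
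$$a+b+s\ge c+d, \tag{1}$$
with symbols $a,b,c,d$, and are required for all $X\subseteq N$.

Call (1) *ordered* if the intended functions satisfy $c\succeq a\succeq d$ and $c\succeq b\succeq d$. Let $\lambda$ bound the intended values at $N$ of the symbols so far. Introduce symbols $\mu_i(X)=i\lambda|X|$ for $i=1,2,4$. For each old symbol $a$ and $i=1,2$, introduce $a^{(i)}=a+\mu_i$, and enforce this equation by
$$a+\mu_i\ge a^{(i)}+0,\qquad a^{(i)}+\mu_i\ge\mu_{2i}+a .$$
Replace each old inequality (1) by $a^{(1)}+b^{(1)}+s\ge c^{(2)}+d$. Since $\mu_1\succeq a\succeq 0$ for every old symbol, all inequalities are now ordered.

If the formula is true, the intended functions satisfy the system. Conversely, suppose integer functions satisfy it, with $0,x_i,\mu_i$ as intended and with $p_j,q_j$ depending only on $X\cap D_j$. Then the differences $p_j-q_j$ solve the formula.

### 3.2 Proof of Theorem 3.1

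Let $Q$ contain an element $z_a$ for each symbol $a$, and three fresh elements $u,v,w$ for each inequality (1). The sets
$$\{u\},\quad\{u,v\},\quad\{u,w\},\quad\{u,v,w\}$$
are its *corners*, and are labelled $c,a,b,d$ respectively. We also give the label $a$ to $K+z_a$ whenever $K$ is empty or is contained in a corner labelled $a$. If $K\subseteq L$ are labelled, then so is every set between them, and the label of $L$ is a quotient of the label of $K$.

For labelled $K$, let $\phi_K$ be the intended function of its label. For any other $K\subseteq Q$, let $\phi_K=0$ if $K$ contains a labelled set, and $\phi_K=\mu_4$ otherwise. Then $\phi_K\succeq\phi_L$ whenever $K\subseteq L$.

Let $\Lambda$ be the maximum of $8\lambda\ell$ and the constants $s$. For each inequality put $\varepsilon(\{u,v\})=\Lambda$ and $\varepsilon(\{u,w\})=\Lambda-s$, and let $\varepsilon$ vanish elsewhere. Define
$$h(K)=2\Lambda(|Q|+1)|K|-\Lambda|K|(|K|-1)-\varepsilon(K),$$
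$$F(K\cup X)=h(K)+\phi_K(X)+|X| .$$
The increments of $h$ are at least $3\Lambda$, and $0\le\phi_K\le\Lambda/2$. Hence $F$ is strictly increasing.

If the formula is true, $F$ is a polymatroid. Only condition (iii) of Property 2.1 remains to be checked. At the four corners of an inequality, $h$ satisfies it with slack $s$, so it reduces to (1). Everywhere else $h$ has slack at least $\Lambda$, which is enough.

For each labelled $K$ and each of the $\ell$ rotations of $N$, order $Q\cup N$ as follows: first $K$, then $N$ in the rotated order, then $Q\setminus K$. Since the $y_j$ vanish on intervals, the values of $F$ on the initial segments can be computed without knowing a solution. They are polynomially bounded.

Let $n=F(Q\cup N)$, and obtain $E$ by replacing each element by a block of $n$ elements. Each order gives a flag. Its members are $E$ and the sets $\hat T\cup Y$, where $T$ is an initial segment, $x$ is the next element, and $Y$ consists of the first $l$ elements of $\hat x$, with $0\le l<F(x|T)$.

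To prove (a), take the expansion of $F$. The set $\hat T\cup Y$ has rank $F(T)+l$. Since $F$ is strictly increasing and $l<F(x|T)$, Property 2.2 shows that any further element raises the rank.

To prove (b), put $\psi_K(X)=r(\hat X|\hat K)-|X|$ for labelled $K$. This integer submodular function agrees with $\phi_K$ on intervals. If $K\subseteq L$ have the same label, then $\psi_K-\psi_L$ is non-decreasing and vanishes at $\emptyset$ and $N$, so $\psi_K=\psi_L$. A corner $K$ labelled $a$ therefore has $\psi_K=\psi_{K+z_a}=\psi_{\{z_a\}}$. Assign this function to $a$.

Submodularity of $r$ at the four corners, each joined with $X$, gives (1). Moreover, the increment of $i$ in $\psi_K$ lies between its increments at $N-i$ and at $\emptyset$, and both of these are as intended. Hence $0,x_i,\mu_i$ receive their intended functions, and $p_j,q_j$ depend only on $X\cap D_j$. The formula is thus true. □

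## 4 Doubling a matroid

We now show how to place two systems of constraints on separate copies of a matroid, while forcing the copies to be equal. Let $|E|=m>n\ge1$. Let $E^+$ be the disjoint union of two copies $E',E''$ of $E$, a set $U$ of $m-n$ elements and a set $V$ of $n$ elements.

Given a matroid $M$ of rank $n$ on $E$, define $f$ on $E'\cup E''\cup\{u,v\}$ by
$$\begin{aligned}
f(X'\cup Y'')&=|X\cup Y|+r(X\cap Y),\\
f(X'\cup Y''+u)&=m-n+r(X)+r(Y),\\
f(X'\cup Y''+v)&=n+|X\cup Y|,\\
f(X'\cup Y''+u+v)&=m+r(X\cup Y).
\end{aligned}\tag{2}$$
The first line doubles every element in series, and the last doubles it in parallel.

**Property 4.1** *The function $f$ is a polymatroid.*

**Proof.** Let $e\notin X$. The increments of $e'$ in the four lines are
$$1,\ r(e|X),\ 1,\ r(e|X\cup Y)\quad\text{if } e\notin Y,\qquad r(e|X\cap Y),\ r(e|X),\ 0,\ 0\quad\text{if } e\in Y,$$
and those of $e''$ are symmetric. This gives (i) and (ii) of Property 2.1. Condition (iii) is the submodularity of $r$. Condition (iv) holds because these increments are non-negative and all four lines equal $m+n$ at $X=Y=E$. □

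The *double* $M^+$ is the expansion of $f$ with $\hat u=U$, $\hat v=V$ and the other elements unchanged. It has $3m$ elements and rank $m+n$.

**Property 4.2** *Let $L$ be a matroid of rank $m+n$ on $E^+$. Suppose that $e'$ and $e''$ are parallel in $L/V$ for all $e$, and that $E'$ and $E''$ have rank at most $n$ in $L/U$. Then $(L/U)|E'$ and $(L/U)|E''$ are copies of one matroid $L^-$ of rank $n$ on $E$.*

**Proof.** Since $|U\cup V|=m$, the matroid $L/(U\cup V)$ has rank at least $n$. In it $e'$ and $e''$ span each other, so its restrictions to $E'$ and $E''$ correspond and have full rank. They are quotients of $(L/U)|E'$ and $(L/U)|E''$, which have rank at most $n$, so they equal these matroids. □

**Definition 4.1** *A* list *of rank $n$ on $E$ is a family $\mathcal A$ of subsets, closed under intersection and containing $\emptyset$ and $E$, with integer values $\rho(\emptyset)=0$, $\rho(E)=n$, and $0<\rho(T)<n$ otherwise. A matroid of rank $n$* respects *the list if every $T\in\mathcal A$ is closed and $r(T)\le\rho(T)$. It* realizes *the list if moreover $r=\rho$ on $\mathcal A$ and all pairs $S,T\in\mathcal A$ are* modular*, that is, $r(S)+r(T)=r(S\cup T)+r(S\cap T)$.*

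Fix orders on $U$ and $V$. Given lists $\mathcal A_1,\mathcal A_2$ of rank $n$ on $E$, let $\mathcal A_1*\mathcal A_2$ be the following list on $E^+$.

| Members | Value |
|---|---|
| initial segments of $U$ and of $V$; singletons $\{e'\},\{e''\}$ | cardinality |
| $U\cup S'$, for $S\in\mathcal A_1$ | $m-n+\rho_1(S)$ |
| $U\cup S''$, for $S\in\mathcal A_2$ | $m-n+\rho_2(S)$ |
| $V_e=V\cup\{e',e''\}$, for $e\in E$ | $n+1$ |
| $E^+$ | $m+n$ |

**Property 4.3** *If $M$ realizes $\mathcal A_1$ and $\mathcal A_2$, then $M^+$ realizes $\mathcal A_1*\mathcal A_2$. If $L$ respects $\mathcal A_1*\mathcal A_2$, then $L^-$ is defined and respects both lists.*

**Proof.** Suppose $M$ realizes both lists, so that it has no loops. The ranks are read from (2). The sets $U\cup S'$ and $V_e$ are closed by (2), since $f(v|S'+u)=n>0$ and $f(u|\{v,e',e''\})=m-n>0$. The same holds for $U\cup S''$. The other proper members are intersections of these, or subsets of the closed independent sets $U$ and $V$.

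A pair of closed sets is modular if it is nested or includes a singleton. Pairs of proper members which both contain $U$, or both contain $V$, are modular by the second and third lines of (2). Next,
$$r(U\cup S')+r(V_e)-r(U\cup S'\cup V_e)=1-r(e|S),$$
which is the rank of $(U\cup S')\cap V_e$. The same holds for $S''$. Finally, $U$ is independent over $V_e$, and $V$ is independent over $U\cup S'$ and over $U\cup S''$. This settles the pairs involving initial segments.

Now let $L$ respect the new list. The sets $U,V$ are independent, because their initial segments are closed. As $V$ is closed and $r(V_e)\le n+1$, the elements $e',e''$ are parallel in $L/V$. Also $r(E'|U),r(E''|U)\le n$. So Property 4.2 applies, and the conditions on $U\cup S'$ and $U\cup S''$ pass to $L^-$. □

## 5 Proof of Theorem 2.1

### 5.1 The instance

Take the flags of Theorem 3.1, repeated if necessary so that their number $t$ is a power of two. Each is a list, with $\rho(T_i)=i$. Pair the lists and apply $*$ to every pair. After $\log_2t$ such rounds one list $\mathcal A_0$ remains.

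We also carry one flag $\mathcal T$ through the rounds, starting with any of the original ones. In each round it is replaced by the flag consisting of the initial segments of $U$, the sets $U\cup T'$ with $T\in\mathcal T$, the sets $U\cup E'\cup T''$ with $T\in\mathcal T\setminus\{E\}$, and $E^+$. By (2), a flag of closed sets of $M$ becomes one of $M^+$.

In one last round we form $\mathcal A=\mathcal T*\mathcal A_0$. Each round triples the ground set, so the construction is polynomial.

From now on $E$ and $n$ denote the ground set and rank of $\mathcal A$. Let $V$ and $S=U\cup E'$ be the members created in the last round, and put $k=|V|$. By Theorem 3.1 and Property 4.3 we have:

**(p.1)** $S\cap V=\emptyset$, $\rho(V)=k$ and $\rho(S)=n-k$. Each $T\in\{S,V\}$ is the top of a chain of $\rho(T)+1$ members of $\mathcal A$.

**(p.2)** If the formula is true, some matroid $M$ realizes $\mathcal A$, has $r(S\cup V)=n$, and has every element outside $S\cup V$ parallel in $M/V$ to an element of $S$.

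**(p.3)** If some matroid respects $\mathcal A$, the formula is true.

Let $\mathcal I=\mathcal A\setminus\{E\}$ and $\kappa(T)=n-\rho(T)$. The target base $B$ consists of new elements: a block $\beta_T$ of size $\kappa(T)$ for each $T\in\mathcal I$, and a block $\beta_\star$ of size $k$. The elements outside $B$ are those of $E$ and of $Z=\{z_b:b\in B\}$. Their fundamental circuits are as follows.

- For $e\in E$, $\gamma(e)$ is the union of the blocks $\beta_T$ with $e\notin T$, together with $\beta_\star$ if $e\notin S$.
- For $b\in\beta_\star$, $\gamma(z_b)$ consists of $b$ and the blocks $\beta_T$ with $V\not\subseteq T$.
- For $b\in\beta_T$, $\gamma(z_b)=(B\setminus\beta_T)+b$.

We show that the formula is true if and only if some compatible matroid has $r(E\cup Z)\le n$.

**Claim 5.1** *If a compatible matroid has $r(E\cup Z)\le n$, the formula is true.*

**Proof.** The closed set $H_T=\sigma(B\setminus\beta_T)$ meets $E$ in $T$, so $T$ is closed in the restriction to $E$. The $\kappa(T)$ elements $z_b$, $b\in\beta_T$, are independent over $H_T$. Hence
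$$r(H_T\cap(E\cup Z))\le n-\kappa(T)=\rho(T).\tag{3}$$
In particular $r(T)\le\rho(T)$, and (p.1) gives $r(V)=k$ and $r(S)=n-k$.

The set $Z_\star=\{z_b:b\in\beta_\star\}$ lies in $H_V$, so by (3) it is spanned by $V$. It is also independent over $\sigma(B\setminus\beta_\star)$, which contains $S$. Thus $r(E)\ge r(S)+k=n$. The restriction to $E$ respects $\mathcal A$, and (p.3) applies. □

### 5.2 One element for each block

Suppose now that the formula is true, and let $M$ be as in (p.2). Let $\pi$ fix $S$ and send each element outside $S\cup V$ to an element of $S$ parallel to it in $M/V$. Write $\pi A$ for the image of $A\setminus V$. The sets $\pi A\cup V$ and $A\cup V$ have the same closure. As $V$ is independent over $S$, we have $r(\pi A)=r(A|V)$, and therefore
$$r(\pi A|\pi A')\le r(A|A').\tag{4}$$

Regard the members of $\mathcal I$ as new elements, and add two more, $\star$ and $a$. For $I\subseteq\mathcal I$, let $T_I$ be the intersection of the members of $\mathcal A\setminus I$. Put $\kappa(I)=\sum_{T\in I}\kappa(T)$ and $d(I)=\kappa(I)-r(T_I)$. For $X\subseteq E$ and $T=T_I$ define
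$$\begin{aligned}
g(X\cup I)&=\kappa(I)+r(X|T\cap S),\\
g(X\cup I+\star)&=d(I)+k+r(X\cup T),\\
g(X\cup I+a)&=d(I)+k+r(X\cup\pi T),\\
g(X\cup I+\star+a)&=d(I)+k+r(X\cup T\cup V).
\end{aligned}\tag{5}$$
Call these four functions $g_0,g_\star,g_a,g_{\star a}$. Since $S,T$ is a modular pair, we also have $g_0=d(I)+r(T|S)+r(X\cup(T\cap S))$.

**Claim 5.2** *The function $g$ is a polymatroid.*

**Proof.** We check Property 2.1 with $Q=\{\star,a\}$.

(i) We have $T_{I\cap J}=T_I\cap T_J$ and $T_{I\cup J}\supseteq T_I\cup T_J$. By modularity,
$$d(I)+d(J)-d(I\cap J)-d(I\cup J)=r(T_{I\cup J}|T_I\cup T_J).\tag{6}$$
Let $\psi T$ be $T$, $\pi T$ or $T\cup V$. By submodularity of $r$, the function $r(X\cup\psi T_I)$ violates the submodular inequality for $X\cup I$ and $Y\cup J$ by at most $r(\psi T_{I\cup J}|\psi T_I\cup\psi T_J)$. This is at most (6), where (4) is used for $\pi$. So $g_\star,g_a,g_{\star a}$ are submodular. The argument for $g_\star$, with the members $T_I\cap S$ in place of $T_I$, handles $g_0$.

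(ii) The differences $g_{\star a}-g_\star=r(V|X\cup T)$ and $g_{\star a}-g_a=r(V|X\cup\pi T)$ are non-increasing. The differences $g_\star-g_0$ and $g_a-g_0$ have the form
$$k-r(T|S)+r(\psi T|X\cup(T\cap S)),$$
with $\psi$ the identity or $\pi$. This is non-increasing in $X$. When $T$ grows to $\bar T\in\mathcal A$, the last term grows by at most
$$r(\psi\bar T|\psi T\cup(\bar T\cap S))\le r(\bar T|T\cup(\bar T\cap S))=r(\bar T|S)-r(T|S),$$
by (4) and modularity. The middle term compensates for this growth.

(iii) Since $T\cap S\subseteq T\cap\pi T$, submodularity gives
$$g_\star+g_a-g_0-g_{\star a}\ge k-r(T|S)-r(V|T\cup\pi T).$$
The set $T\cup\pi T\cup V$ has rank $r(\pi T)+k$. Thus $r(V|T\cup\pi T)=k-r(T|\pi T)\le k-r(T|S)$, and the bound is non-negative.

(iv) The whole ground set has value $\kappa(\mathcal I)+k$, and by (5) so has every set that omits one element. □

The following facts are read from (5), using $T_\emptyset=\emptyset$.

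**(g.1)** On subsets of $E$, $g$ agrees with $r$.

**(g.2)** Each $T\in\mathcal I$ has value $\kappa(T)$, and $\star$ has value $k$. The set $\mathcal B=\mathcal I+\star$ has value $\kappa(\mathcal I)+k$, so it spans everything.

**(g.3)** The elements of $E$ spanned by $\mathcal B-T$ are those of $T$. The elements of $E$ spanned by $\mathcal B-\star$ are those of $S$. For each $x\in\mathcal B$, the set $E\cup(\mathcal B-x)$ spans everything.

**(g.4)** The set $\mathcal B-\star$ spans $a$, and $V,\{\star\},\{a\}$ form a triangle.

### 5.3 Splitting the blocks

We replace the elements $x\in\mathcal B$ by their blocks $\beta_x$, one at a time, starting with $\star$. At the step for $x$, let $W$ consist of the other elements of $\mathcal B$, or of their blocks if already replaced. Let $P$ consist of $E$ and the elements of $Z$ created so far.

We need a triangle $A,\{x\},\{a\}$ with $a$ spanned by $W$. For $x=\star$ we take $A=V$ and use (g.4). For any other $x$ we take $A=P$, and create $a$ by Property 2.3 with $W'=P+x$. Then $W$ spans $a$. Both $W+x$ and $W\cup P$ span everything, so each of $P+x$, $P+a$, $\{x,a\}$ and $P+x+a$ has value $g(W')$. This gives the triangle.

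Apply Property 2.4 to this triangle $g(x)$ times. We obtain triples $z_i,b_i,w_i$, free on $A,\{x\},\{a\}$ respectively. Put $\beta_x=\{b_1,\dots,b_{g(x)}\}$ and $z_{b_i}=z_i$. Then delete $x$, $a$ and the $w_i$.

The block $\beta_x$ is independent and has the same closure as $x$, so (g.2) and (g.3) persist with $\beta_x$ in place of $x$. At the end we have a matroid with base $B$ in which $E$ spans $Z$, so $r(E\cup Z)=n$.

It remains to determine $\gamma(p)\cap\beta_x$ for $p\in E\cup Z$. Three cases may occur.

1. *The element $p$ exists before the step for $x$.* If $W$ spans $p$, the intersection is empty. Otherwise fix $i$, and add to $W+p$ the elements $b_j$, $j\ne i$, in order. Each raises the value by one, since the current set does not yet span $x$. So $B-b_i+p$ is a base, and the intersection is all of $\beta_x$. For $p\in E$, (g.3) tells whether $W$ spans $p$. An element created at the step for $\star$ is spanned by $W$ exactly when $V$ is. An element created at another earlier step is not spanned by $W$, since $E$ is not.

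2. *The element $p=z_i$ is created at the step for $x$.* It is spanned by $\{b_i,w_i\}$, hence by $W+b_i$. It is not spanned by $W$, since $A$ is not. The intersection is $\{b_i\}$.

3. *The element $p$ is created later.* It is free on a set containing $E$, and by (g.3) no set $B-b$ spans $E$. The intersection is all of $\beta_x$.

These are the circuits prescribed in Section 5.1. Together with Claim 5.1, this proves Theorem 2.1. □

**Corollary 5.1** *Given $(B,\gamma)$ and $(C,\gamma')$ on the same ground set, it is NEXP-complete to decide whether one matroid is compatible with both.*

**Proof.** Add to the instance above a set $C=C_1\cup C_2$ with $|C_1|=n$ and $|C|=|B|$. Put $\gamma(x)=B$ for $x\in C$. Put $\gamma'(p)=C_1$ for $p\in E\cup Z$, and $\gamma'(b)=C$ for $b\in B$. Compatibility forces $r(E\cup Z)\le n$, so it implies that the formula is true.

Conversely, take the matroid just constructed. It has no loops. No $b\in B$ is spanned by $E$, because (5) gives $g(E+x)=n+g(x)$ for $x\in\mathcal B$. Add the elements of $C_1$ freely on $E$, and then those of $C_2$ freely on the whole ground set. The arguments of cases 1 and 3 give the stated circuits. □

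## 6 The inverse problem with an unknown matroid

An *observation* on $E$ is a pair $(c,B)$ of non-negative integer weights and a subset of $E$. A matroid *explains* it if $B$ is a base of maximum weight.

**Theorem 6.1** *Deciding whether some matroid explains $k$ given observations is polynomial for $k\le2$, and NEXP-complete for every fixed $k\ge4$.*

By the greedy algorithm, a base $B$ is optimal exactly when every upper level set $\theta$ of $c$ is *saturated* in the sense of [7], that is, $r(\theta)=|\theta\cap B|$. So we may specify an observation by $B$ and the sequence of its classes of equal weight, heaviest first. Observations on disjoint sets can be concatenated. A matroid explains a concatenation if and only if each part is explained by the minor obtained by contracting the earlier parts and deleting the later ones.

### 6.1 Two observations

**Property 6.1** *Some matroid explains $(c_1,B_1)$ and $(c_2,B_2)$ if and only if there is a perfect matching between $B_1\setminus B_2$ and $B_2\setminus B_1$ whose pairs $(b,d)$ satisfy $c_1(b)\ge c_1(d)$ and $c_2(d)\ge c_2(b)$.*

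**Proof.** Given the matching, take the direct sum in which each pair is a parallel class, the elements of $B_1\cap B_2$ are coloops, and all others are loops.

For the converse we use the Jordan–Hölder permutation of two chains. Contract $B_1\cap B_2$. Sort what remains of each base by non-increasing value of its own weight, as $b_1,b_2,\dots$ and $d_1,d_2,\dots$. Let $X_{ij}=\{b_1,\dots,b_{i-1},d_1,\dots,d_{j-1}\}$. The non-negative integers
$$\Delta_{ij}=r(b_i|X_{ij})-r(b_i|X_{ij}+d_j)=r(d_j|X_{ij})-r(d_j|X_{ij}+b_i)$$
have row and column sums 1, by telescoping, so they define a perfect matching. If $\Delta_{ij}=1$, then $X_{ij}$ spans neither $b_i$ nor $d_j$. Optimality of the two bases gives $c_2(b_i)\le c_2(d_j)$ and $c_1(d_j)\le c_1(b_i)$. □

### 6.2 Four observations

Each flag of Theorem 3.1 gives an observation: its classes are the sets $T_i\setminus T_{i-1}$, and its base has one element from each class. Hence the problem is NEXP-hard when the number of observations is unrestricted. We reduce this number in three steps. In each step $m$ is the size of the current ground set, and $n$ is the common size of the bases.

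**Step 1: six observations.** Pair the $k\ge3$ observations, repeating one if necessary. For each pair form an observation on $E^+$ by concatenating $U$ (in the base), one member on $E'$ and the other on $E''$, and $V$ (outside the base). Let $E'$ precede $E''$ for at least one pair, and follow it for at least one.

Add two further observations. The first has classes $V$, then the pairs $\{e',e''\}$ in some order, then $U$, and its base is $V\cup E'$. The second reverses the order of the pairs, and its base is $V\cup E''$.

If $M$ explains the old observations, $M^+$ explains the new ones by (2). Conversely, let $L$ explain the new ones. In $(L/V)|(E'\cup E'')$ the first $i$ pairs have rank $i$ and the others have rank $m-i$. So this matroid is the direct sum of the pairs, and each pair is a parallel class. Similarly $(L/U)|(E'\cup E'')$ is a direct sum of two matroids of rank $n$. By Property 4.2, $L^-$ explains all the old observations.

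The number $k-4$ has become $\lceil(k-4)/2\rceil$. After $O(\log k)$ rounds, and at least one, we have an equivalent instance of polynomial size with six observations $O_1,\dots,O_6$, possibly with repetitions. Let $O_1,O_2$ be the two added last. Their bases are $V\cup E'$ and $V\cup E''$. Choose $O_3$ among the others, so that its base contains $U$ and avoids $V$. Then *every element lies in at least one, but not in all, of $B_1,B_2,B_3$.*

**Step 2: two matroids with a common quotient.** Reading indices modulo 3, choose for each $e$ an index $j(e)$ with $e\in B_{j(e)}\setminus B_{j(e)+1}$. Let $N$ be the union of three copies $E^1,E^2,E^3$ of $E$. Define four observations on $N$.

- $\Pi_1$ concatenates $O_1$ on $E^1$, $O_2$ on $E^2$ and $O_3$ on $E^3$.
- $\Pi_2$ concatenates $O_6$ on $E^3$, $O_5$ on $E^2$ and $O_4$ on $E^1$.
- $\Gamma_1$ has the triples $\{e^1,e^2,e^3\}$ as classes, and base $\{e^{j(e)+1}:e\in E\}$.
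- $\Gamma_2$ has these classes in reverse order, and base $\{e^{j(e)+2}:e\in E\}$.

If $M$ explains $O_1,\dots,O_6$, let $P$ be the direct sum of three copies of $M$. Let $Q$ be the direct sum of the triples, each a parallel class. Let $R$ be $M$ with each element tripled in parallel. Then $P$ explains $\Pi_1,\Pi_2$, the matroid $Q$ explains $\Gamma_1,\Gamma_2$, and $R$ is a common quotient of rank $n$.

**Claim 6.1** *If $P$ explains $\Pi_1,\Pi_2$, if $Q$ explains $\Gamma_1,\Gamma_2$, and if they have a common quotient $R$ of rank at least $n$, then some matroid explains $O_1,\dots,O_6$.*

**Proof.** The opposite orders make $P$ the direct sum of the matroids $P|E^j$. Each of these has rank $n$ and explains $O_j$ and $O_{j+3}$. Likewise $Q$ is the direct sum of the triples, and $e^i$ spans its triple whenever $i\ne j(e)$.

In $P$, the set $E^{j+1}$ is spanned by its copy of $B_{j+1}$. In $Q$, that copy is spanned by $E^j$, because $e\in B_{j+1}$ implies $j(e)\ne j$. So in $R$ each $E^j$ spans the next, and hence spans $N$. Comparing ranks gives $R|E^j=P|E^j$.

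In particular $e^{j(e)}$ is not a loop of $R$, since $e\in B_{j(e)}$. Each of the other two copies of $e$ spans it, so the three are parallel in $R$. The three restrictions are therefore copies of one matroid, which explains all six observations. □

**Step 3: one matroid.** Let $s=3m$. Add to $N$ blocks $\hat a,\hat a_1,\hat a_2$ of size $2s$, and a block $\hat b$ of size $3s$. The final observations are listed below. Each block is one class, and its base elements are chosen arbitrarily.

| Order of the parts | Observation on $N$ | Base elements in each part |
|---|---|---|
| $\hat b,\ \hat a_1,\ N,\ \hat a_2,\ \hat a$ | $\Gamma_1$ | $3s,\ s,\ m,\ s+n-m,\ 0$ |
| $\hat b,\ \hat a_2,\ N,\ \hat a_1,\ \hat a$ | $\Gamma_2$ | $3s,\ s,\ m,\ s+n-m,\ 0$ |
| $\hat a_1,\ \hat a_2,\ \hat a,\ N,\ \hat b$ | $\Pi_1$ | $2s,\ 2s,\ 0,\ 3n,\ s-2n$ |
| $\hat a,\ N,\ \hat b,\ \hat a_1,\ \hat a_2$ | $\Pi_2$ | $2s,\ 3n,\ 2s-2n,\ s,\ 0$ |

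Suppose $L$ explains all four, so that its rank is $5s+n$. Put $P=(L/\hat a)|N$ and $Q=(L/\hat b)|N$. By row 4, $P$ explains $\Pi_2$. The minor on $N$ in row 3 is a quotient of $P$ of the same rank, so $P$ also explains $\Pi_1$.

Rows 1 and 4 give $r(\hat a_1|\hat b)=s=r(\hat a_1|\hat a\cup N\cup\hat b)$. Hence $r(\hat a_1|N\cup\hat b)=s$, and $r(N|\hat b)=r(N|\hat b\cup\hat a_1)=m$. The minors on $N$ in rows 1 and 2 thus equal $Q$, which explains $\Gamma_1$ and $\Gamma_2$.

Finally, $\hat a_1\cup\hat a_2$ spans $\hat a$ by row 3. By rows 1 and 2, the four blocks together then have rank at most $3s+s+s$. Contracting them leaves a common quotient of $P$ and $Q$ of rank at least $n$, and Claim 6.1 applies.

Conversely, let $P,Q,R$ come from a matroid $M$ as in Step 2. Define a function on $N\cup\{p,q\}$ by
$$f(X)=|X|,\quad f(X+p)=2s+r_P(X),\quad f(X+q)=2s+r_Q(X),\quad f(X+p+q)=3s+r_R(X).$$
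It is a polymatroid by Property 2.1, since $|N|=s$. For $K\subseteq\{a,a_1,a_2,b\}$, let $\alpha(K)$ contain $p$ when $a\in K$ or $\{a_1,a_2\}\subseteq K$, and contain $q$ when $b\in K$. With brackets denoting indicators, put
$$F(K\cup X)=f(\alpha(K)\cup X)+s\,[K\cap\{a_1,a_2\}\ne\emptyset]+s\,[K\cap\{a_1,a_2,b\}\ne\emptyset].$$

All three terms are non-decreasing, and the last two are submodular. The first satisfies the local submodular inequality for every pair of added elements except possibly $a_1,a_2$. For this pair its violation is at most $f(p|q)=s$ if $b\in K$, and at most $f(p)=2s$ otherwise. The last two terms supply exactly this much slack. So $F$ is a polymatroid.

The increments of $F$ along the four orders are the numbers in the table, and the corresponding minors on $N$ are $Q,Q,P,P$. Its expansion therefore explains the four observations. For $k>4$ we repeat an observation. This completes the proof of Theorem 6.1. □

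### 6.3 Gross substitutes

A bundle $X\subseteq E$ is *demanded* by a valuation $v$ at prices $p$ if it maximizes $v(X)-p(X)$. By [8], $v$ has the *gross substitutes* property exactly when, for all $X,Y$ and $i\in X\setminus Y$, there is $J\subseteq Y\setminus X$ with $|J|\le1$ and
$$v(X)+v(Y)\le v((X-i)\cup J)+v((Y+i)\setminus J).$$
We use two known facts (see [13]). Positive multiples of matroid rank functions have this property. For a valuation with this property, the bundles of a given size demanded at given prices, if there are any, are the bases of a matroid.

**Corollary 6.1** *Given eight pairs of a price vector and a bundle, with repeated price vectors allowed, it is NEXP-complete to decide whether some gross substitutes valuation demands each bundle at its prices.*

**Proof.** For membership, guess all the sets $J$ and solve a linear program of exponential size.

For hardness, take four observations $(c_i,B_i)$ with bases of equal size, and let $\lambda$ exceed all the weights. Require each $B_i$ to be demanded at the constant prices $\lambda$ and at the prices $\lambda-c_i$. If $M$ explains the observations, the valuation $2\lambda r$ meets these requirements.

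Conversely, given such a valuation, consider the bundles of size $|B_1|$ demanded at the constant prices. They are the bases of a matroid, they include every $B_i$, and they all have the same value. Demand at the prices $\lambda-c_i$ then shows that $B_i$ has maximum weight $c_i$ among them. □

## 7 Conclusions

The base-matroid gives, in polynomial time, the sharp upper bound on the optimum that follows from the fundamental circuits of one base. We have shown that the decision problem for the sharp lower bound is NEXP-complete. Consequently no exchange arguments of polynomial length, checkable in polynomial time, can establish that lower bound in every instance. The same obstacle arises when one asks whether four observed optimal bases come from a matroid.

The complexity of explaining exactly three observations is not settled here. Our reduction for the least optimum concerns the exact value, and it leaves open whether that value can be approximated within a constant factor in polynomial time.
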